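# A Short Proof of Fast-Rate Generalization Bounds for Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu (2022) gave high probability bounds with fast rates for five generalization measures of stable minimax algorithms. Their argument imports a moment inequality for weakly dependent sums, two Bernstein inequalities, and a tail bound for self-bounding functions. We give a short proof that needs none of these. Its main step says that a sufficiently stable, nearly constant density has expected likelihood at most 2 on its own training sample. We obtain this from a counting argument of Nguyen-Cung and Nguyen and an exact ghost-sample identity, and we prove both in full. Chernoff's method then applies as it does to independent summands. The only outside concentration result is McDiarmid's inequality, used once. The bounds have explicit constants and no factor $\log n$.

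## 1 Introduction

In minimax learning, an algorithm selects a minimizing variable and a maximizing variable from a finite sample, and one wants the selected pair to perform well on the population. Theorem 1 of Li and Liu (2022) shows that algorithmic stability gives such guarantees with high probability and without a sampling term of order $1/\sqrt n$.

The difficulty is that the training losses are dependent. The existing approach replaces them by leave-one-out versions and splits their sum into an independent part and a doubly centered part. It bounds the two parts by different inequalities, and then relates the variance of the independent part to the risk of the learned model. Recent work has sharpened the bound on the doubly centered part while keeping this decomposition.

We avoid the decomposition by studying a product instead of a sum. The paper makes two contributions.

1. We prove a likelihood inequality for stable densities on an arbitrary sample space (Lemma 1). One application of Markov's inequality turns it into a generalization bound involving the second moment of the learned loss (Lemma 2).

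2. We derive all five parts of the theorem of Li and Liu from Lemma 2, in a slightly stronger form. Their printed statement omits two necessary conventions, on the sign of the loss and on $\delta$ close to 1. Remark 2 explains both.

## 2 Related Work

**Algorithmic stability.** Uniform stability is due to Bousquet and Elisseeff (2002). Feldman and Vondrák (2019) obtained nearly optimal tail bounds, and Bousquet et al. (2020) sharpened them through a moment inequality proved by dyadic partitioning. Klochkov and Zhivotovskiy (2021) derived fast rates from that inequality. Part (a) below, with an extra factor $\log n$, is their Theorem 1.2.

**Bounds without the logarithm.** The closest work is Nguyen-Cung and Nguyen (2026a), which removes $\log n$ from the moment inequality. Their Lemma 3 bounds the mean of a product on the discrete cube through the second moment of the number of fixed points of a random map. The overlap count in our Lemma 1 is their argument, written in terms of boxes. They use it for the doubly centered part, and pass to general distributions by symmetrizing $L_p$ norms and correcting a centering error. We observe that the product itself passes to general distributions by an identity, and that applying it to a tilted density handles the whole generalization error at once.

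Nguyen-Cung and Nguyen (2026b) prove a variance-dependent bound in Hilbert spaces, which implies our Lemma 2 up to constants. Thus our contribution is the proof of that lemma, and we do not claim the removal of $\log n$.

**Minimax generalization.** Evaluating the loss at a population best response is a device of Zhang et al. (2021), Farnia and Ozdaglar (2021), and Lei et al. (2021). Our Lemma 3 is standard in that literature. The comparison used for Part (e), and the use of the primal-dual gap to control a second moment in Part (c), follow Li and Liu (2022). We reprove everything we need from these papers for Theorem 1.

## 3 Preliminaries

Let $\mathcal X,\mathcal Y\subseteq\mathbb R^d$ and $f:\mathcal X\times\mathcal Y\times\mathcal Z\to\mathbb R$. The sample $S=(z_1,\dots,z_n)$ consists of independent draws from a distribution $\mathbb P$ on $\mathcal Z$. Put
$$F(x,y)=\mathbb E_{z\sim\mathbb P}f(x,y;z),\qquad F_S(x,y)=\frac1n\sum_{i=1}^nf(x,y;z_i).$$
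An algorithm returns $A(S)=(A_x(S),A_y(S))$. If it is randomized, we condition on its random seed, so that $\mathbb E$ averages over the data only. All functions are assumed measurable.

**Definition 1 (Generalization measures).** The primal risks are $R(x)=\sup_yF(x,y)$ and $R_S(x)=\sup_yF_S(x,y)$. The strong primal-dual risks are
$$\triangle^s(x,y)=R(x)-\inf_{x'}F(x',y),\qquad \triangle^s_S(x,y)=R_S(x)-\inf_{x'}F_S(x',y).$$
Both primal-dual risks are nonnegative.

**Definition 2 (Stability).** Two samples are neighbors if they differ in at most one entry. A function $g:\mathcal Z^n\times\mathcal Z\to\mathbb R$ is *$\gamma$-stable* if $|g(S,z)-g(S',z)|\le\gamma$ for all neighbors $S,S'$ and all $z$. The algorithm is *$\epsilon$-uniformly stable* if $f(A(S);z)$ is $\epsilon$-stable. It is *$\epsilon$-argument stable* if, for all neighbors,
$$\|A_x(S)-A_x(S')\|+\|A_y(S)-A_y(S')\|\le\epsilon.$$

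**Assumption 1 (Lipschitz continuity).** For all arguments, $|f(x,y;z)-f(x',y';z)|\le L(\|x-x'\|+\|y-y'\|)$.

**Assumption 2 (Smoothness).** For each $z$, the gradient of $f$ in $(x,y)$ is $\beta$-Lipschitz.

Li and Liu state Assumption 1 as a bound on the partial gradients and use it in the form above.

We call $F$ *$\mu$-SC-SC* if it is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Each of these two conditions includes convexity of the corresponding domain. We also take that domain to be closed, so that the optimum is attained. This loses nothing, because under Assumptions 1 and 2 the loss and its gradient extend continuously to the closure without changing any risk.

## 4 Main Results

**Theorem 1.** *Suppose $|f|\le M$, and in Parts (a), (b) and (e) suppose $f\ge0$. Let $\eta>0$ and $\delta\in(0,1)$, and write*
$$\rho=\frac{1+\eta}{\eta},\qquad t=\log\frac4\delta,\qquad C=200.$$
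*In Parts (b)–(e), suppose that Assumptions 1 and 2 hold, that $A$ is $\epsilon$-argument stable, and that every $F(x,\cdot)$ is $\mu$-strongly concave, and put $\gamma=(1+\beta/\mu)L\epsilon$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $A$ is $\epsilon$-uniformly stable, then*
$$F(A(S))\le(1+\eta)F_S(A(S))+C\Big(\frac{\rho M}{n}+\epsilon\Big)t.$$

*(b) The primal risk satisfies*
$$R(A_x(S))\le(1+\eta)R_S(A_x(S))+C\Big(\frac{\rho M}{n}+\gamma\Big)t.$$

*(c) If $F$ is $\mu$-SC-SC, then*
$$\triangle^s(A(S))\le\triangle^s_S(A(S))+\eta\,\mathbb E\triangle^s_S(A(S))+C\Big(\frac{\rho L^2}{n\mu}+\gamma\Big)t.$$

*(d) If $F$ is $\mu$-SC-SC, then*
$$\triangle^s(A(S))-\triangle^s_S(A(S))\le\eta\,\mathbb E\triangle^s_S(A(S))+C\Big(\frac{\rho L^2}{n\mu}+\gamma\Big)t.$$

*(e) The primal risk also satisfies*
$$R(A_x(S))\le(1+\eta)\inf_xR(x)+2\triangle^s_S(A(S))+C\Big(\frac{\rho M}{n}+\gamma\Big)t.$$

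The proof is in Appendix A.

**Remark 1 (Recovering the original bounds).** For $n\ge2$ and $\delta\le1/2$ we have
$$t\le3\log(1/\delta),\qquad 1\le\log_2n,\qquad 1\le\rho\le\frac{2+\eta}{\eta}.$$
So each part implies the corresponding part of Theorem 1 of Li and Liu, for every $\eta>0$. For $n=1$ their bounds are trivial, since every left side is at most $2M$. Our bounds drop the factor $\log_2n$, the dependence of the stability term on $\eta$, and the term $M/n$ in Parts (c) and (d).

**Remark 2 (Two necessary conventions).** The printed theorem assumes only $|f|\le M$ and has $\log(1/\delta)$ for every $\delta$. Its proof, however, uses $\mathbb E_zf^2\le MF$ just before its equations (9) and (21), a step justified by $f\ge0$. It follows Klochkov and Zhivotovskiy (2021), whose losses are nonnegative and whose $\log u$ means $\max\{\log u,1\}$. Without these conventions the statement is false.

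To see this, take $\mathcal X=\mathcal Y=[-1,1]$, $z$ uniform on $\{-1,1\}$, $n$ odd, and
$$f(x,y;z)=\tfrac12(x-z)^2+\tfrac12(1-y^2),\qquad A(S)=(\bar z,0),$$
where $\bar z$ is the sample mean. The hypotheses hold with $L=2$, $\beta=\mu=1$ and $\epsilon=4/n$. We have $\inf R=1$ and $\bar z^2\ge n^{-2}$, and at the output
$$F=R=1+\tfrac12\bar z^2,\qquad F_S=R_S=1-\tfrac12\bar z^2,\qquad\triangle^s=\tfrac12\bar z^2,\qquad\triangle^s_S=0.$$

- With $\eta=1/(4n^2)$ and $\delta$ close enough to 1, all five printed bounds fail on every sample.
- With the signed loss $f-2$, $\eta=1$, $\delta=1/2$ and $n$ large, the printed Parts (a), (b) and (e) fail on every sample.

For a signed loss, these three parts can be applied to $f+M$. This replaces $M$ by $2M$ in the remainder and adds $\eta M$. Parts (c) and (d) need no sign condition.

**Remark 3 (Comparison of proofs).** Table 1 lists the probabilistic steps of each approach, including the steps inside the stability results it cites. The first three rows all begin with leave-one-out replacement and double centering, and all convert moments to tails. Our proof has none of these three steps.

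| Reference | Further probabilistic steps | Outcome |
|---|---|---|
| Li and Liu (2022), using Bousquet et al. (2020) | Dyadic partitions; Marcinkiewicz–Zygmund, McDiarmid, Bernstein and self-bounding inequalities | Fast rates, with $\log n$ |
| Nguyen-Cung and Nguyen (2026a) | Overlap count; Poincaré and McDiarmid inequalities for a square function; symmetrization; centering correction | Sampling term of order $1/\sqrt n$ |
| Nguyen-Cung and Nguyen (2026b) | Hoeffding decomposition; weak type $(1,1)$ estimate; interpolation; separate bound for the independent part | Variance bound in Hilbert space |
| This paper | Ghost-sample identity; overlap count; Markov's inequality; McDiarmid's inequality for (c) and (d) only | Fast rates, without $\log n$ |

Table 1: Ingredients of the proofs.

## 5 Applications

Theorem 1 can be combined with any argument stability estimate. For example, suppose that $f$ is bounded, that every $f(\cdot,\cdot;z)$ is $\mu$-SC-SC, and that Assumptions 1 and 2 hold. The empirical saddle point has $\triangle^s_S=0$ and is $4L/(n\mu)$-argument stable (Li and Liu, 2022, equation (33)). Part (c) with $\eta=1$ then gives, with probability at least $1-\delta$,
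$$\triangle^s(A(S))\le C\Big(6+\frac{4\beta}{\mu}\Big)\frac{L^2}{n\mu}\log\frac4\delta.$$

## 6 Conclusion

For a fixed loss, Chernoff's method rests on the fact that a likelihood ratio has mean 1. For a stable loss and a small enough tilt, the same ratio has mean at most 2. This fact, together with elementary properties of best responses, accounts for the fast rates of stable minimax algorithms.

## A Proof of Theorem 1

For a function $g(S,z)$, write
$$Pg=\mathbb E_{z\sim\mathbb P}\,g(S,z),\qquad P_ng=\frac1n\sum_{i=1}^ng(S,z_i).$$
Both are functions of $S$. We start with three lemmas. The first handles the dependence among the training losses.

**Lemma 1.** *Let $q:\mathcal Z^n\times\mathcal Z\to[3/4,5/4]$ be $\alpha$-stable with $\alpha\le1/(22n)$, and suppose $Pq=1$ for every $S$. Then*
$$\mathbb E\prod_{i=1}^nq(S,z_i)\le2.$$

*Proof.* Draw $2n$ independent points $z_i^0,z_i^1$ from $\mathbb P$. For $\sigma\in\{0,1\}^n$, let $S_\sigma=(z_1^{\sigma_1},\dots,z_n^{\sigma_n})$. For each $i$, cut $[0,1]$ at the point
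$$c_i(\sigma)=\tfrac12\big(1+q(S_\sigma,z_i^0)-q(S_\sigma,z_i^1)\big)\in[\tfrac14,\tfrac34].$$
Let $I_i(\sigma)$ be the left piece if $\sigma_i=0$ and the right piece if $\sigma_i=1$. Form the box $B_\sigma=\prod_iI_i(\sigma)\subseteq[0,1]^n$, and let $V=\sum_\sigma|B_\sigma|$ be the total volume of the boxes.

*The ghost-sample identity.* By construction,
$$|B_\sigma|=2^{-n}\prod_{i=1}^n\big(1+q(S_\sigma,z_i^{\sigma_i})-q(S_\sigma,z_i^{1-\sigma_i})\big).$$
Given $S_\sigma$, the unused points $z_i^{1-\sigma_i}$ are independent with law $\mathbb P$. The factors are therefore conditionally independent, and the $i$th has conditional mean $q(S_\sigma,z_i^{\sigma_i})$ because $Pq=1$. Each $S_\sigma$ has the law of $S$, so summing over $\sigma$ gives
$$\mathbb EV=\mathbb E\prod_{i=1}^nq(S,z_i).$$

*The overlap count.* It remains to show that $V\le2$ for every choice of the $2n$ points. Suppose $\sigma$ and $\tau$ differ in $k\ge1$ coordinates. At each such coordinate $i$, one of $I_i(\sigma),I_i(\tau)$ is a left piece and the other is a right piece. By stability,
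$$|I_i(\sigma)\cap I_i(\tau)|\le|c_i(\sigma)-c_i(\tau)|\le k\alpha\le4k\alpha\,|I_i(\sigma)|.$$
Hence $|B_\sigma\cap B_\tau|\le(4k\alpha)^k|B_\sigma|$. Apply Cauchy–Schwarz to $\sum_\sigma\mathbf 1_{B_\sigma}$ on $[0,1]^n$, and use $\binom nk\le(en/k)^k$ and $4en\alpha\le1/2$:
$$V^2\le\sum_{\sigma,\tau}|B_\sigma\cap B_\tau|\le V\Big(1+\sum_{k=1}^n\binom nk(4k\alpha)^k\Big)\le V\sum_{k\ge0}(4en\alpha)^k\le2V.\qquad\square$$

The second lemma is Chernoff's argument, with Lemma 1 in place of independence.

**Lemma 2.** *Let $g$ be $\gamma$-stable with $|g|\le b$, and let $0<\lambda\le1/(10b+55n\gamma)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$Pg-P_ng\le\lambda P(g^2)+\frac{\log(2/\delta)}{\lambda n}.$$

*Proof.* Put $q=e^{-\lambda g}/P(e^{-\lambda g})$, so that $Pq=1$. Since $|\log q|\le2\lambda b\le1/5$, the values of $q$ lie in $[3/4,5/4]$. Both $\lambda g$ and $\log P(e^{-\lambda g})$ are $\lambda\gamma$-stable, so $\log q$ is $2\lambda\gamma$-stable. By the mean value theorem, $q$ is stable with parameter $\frac54\cdot2\lambda\gamma\le1/(22n)$.

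Lemma 1 and Markov's inequality now give, with probability at least $1-\delta$,
$$\frac{\log(2/\delta)}{n}\ge P_n\log q=-\lambda P_ng-\log P(e^{-\lambda g})\ge\lambda(Pg-P_ng)-\lambda^2P(g^2).$$
The last step uses $\log v\le v-1$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. $\square$

The third lemma is deterministic.

**Lemma 3.** *Suppose Assumption 2 holds and every $F(x,\cdot)$ is $\mu$-strongly concave. Then $y^*(x)=\arg\max_yF(x,y)$ is $(\beta/\mu)$-Lipschitz, and*
$$F(x,y^*(x))-F(x,y)\ge\frac\mu2\|y-y^*(x)\|^2\quad\text{for all }x,y.\tag{1}$$
*If every $F(\cdot,y)$ is $\mu$-strongly convex, the symmetric statements hold for $x^*(y)=\arg\min_xF(x,y)$.*

*Proof.* Inequality (1) follows from strong concavity and first-order optimality. Let $v=y^*(x)$ and $v'=y^*(x')$. Adding (1) at $(x,v')$ and at $(x',v)$ gives
$$\mu\|v-v'\|^2\le[F(x,v)-F(x',v)]-[F(x,v')-F(x',v')]\le\beta\|x-x'\|\,\|v-v'\|.$$
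The last step holds because each $f(x,\cdot;z)-f(x',\cdot;z)$ has gradient of norm at most $\beta\|x-x'\|$. For $x^*$, exchange the variables and replace $f$ by $-f$. $\square$

### A.1 Proof of Part (a)

Let $g$ be any $\gamma$-stable function with values in $[0,M]$, so that $P(g^2)\le M\,Pg$. Set
$$\lambda=\frac1{10\rho M+55n\gamma},\qquad\theta=\lambda M,\qquad r=\frac t{\lambda n}=\Big(\frac{10\rho M}n+55\gamma\Big)t.$$
By Lemma 2, applied to $g$ and to $-g$, each of the inequalities
$$(1-\theta)Pg\le P_ng+r,\tag{2}$$
$$P_ng\le(1+\theta)Pg+r\tag{3}$$
holds with probability at least $1-\delta/2$. Since $\theta\le1/(10\rho)\le\min\{\eta/(2+\eta),1/10\}$, we also have
$$\frac1{1-\theta}\le\frac{1+\theta}{1-\theta}\le1+\eta,\qquad\frac1{1-\theta}\le\frac{10}9.\tag{4}$$
For Part (a), take $g(S,z)=f(A(S);z)$ and $\gamma=\epsilon$. Divide (2) by $1-\theta$ and use (4). $\square$

### A.2 Proof of Part (b)

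From now on $\gamma=(1+\beta/\mu)L\epsilon$. Take
$$g(S,z)=f\big(A_x(S),y^*(A_x(S));z\big),$$
which is $\gamma$-stable by Assumption 1 and Lemma 3. We have $Pg=R(A_x(S))$ and $P_ng\le R_S(A_x(S))$. So (2) gives, with probability at least $1-\delta/2$,
$$(1-\theta)R(A_x(S))\le R_S(A_x(S))+r.\tag{5}$$
Divide by $1-\theta$ and use (4). $\square$

### A.3 Proof of Parts (c) and (d)

The two parts are rearrangements of one inequality. Write $(x,y)=A(S)$, evaluate $\triangle^s$ and $\triangle^s_S$ at this point, and put $K=4L^2/\mu$. Define
$$g(S,z)=f(x,y^*(x);z)-f(x^*(y),y;z),\qquad G(S)=L\big(\|x-x^*(y)\|+\|y-y^*(x)\|\big).$$
Then $Pg=\triangle^s$, $P_ng\le\triangle^s_S$ and $|g|\le G$. By Lemma 3, replacing one sample point moves the four vectors $x,y,x^*(y),y^*(x)$ by at most $(1+\beta/\mu)\epsilon$ in total. So $g$ is $\gamma$-stable, and $G$ changes by at most $\gamma$.

Adding (1) to its counterpart for $x^*$ gives
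$$\triangle^s\ge\frac\mu2\big(\|x-x^*(y)\|^2+\|y-y^*(x)\|^2\big)\ge\frac{G^2}K.\tag{6}$$
Since also $\triangle^s=Pg\le G$, it follows that $|g|\le G\le K$. Apply Lemma 2 with $b=K$ and $\lambda=1/(10\rho K+55n\gamma)$. With probability at least $1-\delta/2$,
$$\triangle^s-\triangle^s_S\le\lambda G^2+\Big(\frac{10\rho K}n+55\gamma\Big)t.\tag{7}$$

It remains to bound $\lambda G^2$ in terms of $\mathbb E\triangle^s_S$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Then $\mathbb E\,Pg=\mathbb E\,g(S^{(i)},z_i)\le\mathbb E\,g(S,z_i)+\gamma$. Averaging over $i$ and using (6), we get
$$\mathbb EG^2\le K\,\mathbb E\triangle^s\le K(\mathbb E\triangle^s_S+\gamma).$$
McDiarmid's inequality (McDiarmid, 1989) states that if a function $G$ of $n$ independent variables changes by at most $\gamma$ when one variable is changed, then $G\le\mathbb EG+\gamma\sqrt{nt/2}$ with probability at least $1-e^{-t}$. Here $e^{-t}=\delta/4$. On this event,
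$$\lambda G^2\le2\lambda\,\mathbb EG^2+\lambda n\gamma^2t\le2\lambda K(\mathbb E\triangle^s_S+\gamma)+\gamma t\le\eta\,\mathbb E\triangle^s_S+2\gamma t,$$
because $\lambda n\gamma\le1$, $2\lambda K\le1/\rho\le\min\{\eta,1\}$ and $t\ge1$. Combining this with (7), we have with probability at least $1-\delta$
$$\triangle^s-\triangle^s_S\le\eta\,\mathbb E\triangle^s_S+\Big(\frac{40\rho L^2}{n\mu}+57\gamma\Big)t.\qquad\square$$

### A.4 Proof of Part (e)

Let $\theta$ and $r$ be as in (5). Fix a nonrandom point $x_0$ with $R(x_0)\le\inf_xR(x)+r/2$. By Definition 1,
$$R_S(A_x(S))\le\triangle^s_S(A(S))+F_S(x_0,A_y(S)).$$
The function $g(S,z)=f(x_0,A_y(S);z)$ is $\gamma$-stable, and $Pg\le R(x_0)$. So (3) gives, with probability at least $1-\delta/2$,
$$F_S(x_0,A_y(S))\le(1+\theta)R(x_0)+r.$$
Chaining these two inequalities with (5), we have with probability at least $1-\delta$
$$(1-\theta)R(A_x(S))\le(1+\theta)\inf_xR(x)+\triangle^s_S(A(S))+3r.$$
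Divide by $1-\theta$ and use (4). Since $\frac{10}9\cdot3\cdot55<200$, this proves Part (e) and completes the proof of Theorem 1. $\square$
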